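# A Scaling Proof of Connectivity in Simplex Adjacency Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal bases at an optimal vertex of a linear optimization model are connected by pivots (Zörnig and Gal, 1996). If the feasible region is fully dimensional, negative pivots suffice (Sierksma and Tijssen, 2006). We give a short, self-contained proof of both statements. It rests on the ratio test and on the fact that scaling a vector scales its coordinates. No anti-cycling theorem, dual model, or nondegeneracy assumption is used.

Key words: Simplex Method, Degeneracy Graphs, Optimal Bases

## 1. Introduction

A degenerate optimal vertex may have many optimal bases. Together with the pivots between them, they form one of the degeneracy graphs whose study goes back to Gal; see e.g. [4]. Zörnig and Gal[10] proved that this graph is connected. Kruse[6] asked whether the pivots on negative entries already connect it when the feasible region is fully dimensional. Sierksma and Tijssen[9] showed that they do, and reproved the result of [10] on the way. These two statements, the main results of [9], form Theorem 3 below. Only the proof is claimed to be new.

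The shortest earlier proof known to us is the one in [9], which has three stages. The model is reduced and dualized. A finite Simplex rule, such as that of Bland[2], is invoked to reach a prescribed vertex. Finally, a closest pair of bases in different components is analyzed by a case distinction and a double pivot.

We work directly with the normals of the binding constraints and repeat one operation: pivot in a vector of the target basis, and add a small multiple of it to the vector being represented. One choice of the multiples merely rescales that vector, and then the single inequality (3) replaces the finiteness theorem. A second choice moves it into the interior of the target cone, which replaces the closest-pair analysis.

Small changes of the right hand side go back to Charnes[3], who uses them to remove degeneracy. Here degeneracy may remain, and ties are broken arbitrarily. Letting a known better solution guide the choice of entering variables is the idea behind the anti-stalling rule of Kukharenko and Sanità[7], which builds on Kabadi and Punnen[5]. Their argument is the closest to our proof of Theorem 1(a); it maintains an improving direction through three cases, where we use scaling. Without signs on its edges, the graph of Section 2 also occurs for oriented matroids, as the graph of embracing bases; see Bérczi et al.[1].

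## 2. Connectivity by Scaling

Let $(a_i)_{i\in I}$ be a finite family of vectors in $R^r$. A *frame* is a set $N\subseteq I$ of $r$ indices whose vectors are linearly independent. The closed cone generated by these vectors is denoted by $K(N)$. The *coordinates of $q$ on $N$* are the numbers $y_j$ with $q=\sum_{j\in N}y_ja_j$. We call the family *pointed* if every nonzero $a_k$ has at least one positive coordinate on every frame.

For $p\in R^r$, let $G(p)$ be the graph whose nodes are the frames $N$ with $p\in K(N)$, two nodes being adjacent if they differ in one index. The edge from $N$ to $(N\setminus\{i\})\cup\{k\}$ is *positive* or *negative* according to the sign of the coordinate $\lambda_i$ of $a_k$ on $N$. The reverse exchange has coordinate $1/\lambda_i$, so this sign does not depend on the direction. The graph $G(p)_+$ consists of all nodes and the positive edges.

**Theorem 1** *Let $T$ be a node of $G(p)$, and let $C$ be a component of $G(p)_+$.*

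- (a) *$C$ contains a node on which $p$ has the same nonzero coordinates, at the same indices, as on $T$.*
- (b) *If the family is pointed, then $T\in C$. Hence $G(p)_+$ is connected in this case.*
- (c) *$G(p)$ is connected.*

**Proof.** For a frame $N$ and $q\in R^r$, let $w_N(q)$ be the sum of the coordinates of $q$ on $N$ at the indices outside $T$. The function $w_N$ is linear, and it is nonnegative on $K(N)$.

We first recall the ratio test. Let $q=\sum_{j\in N}y_ja_j$ with $y\ge0$. Let $k\in T$, and suppose that $a_k=\sum_{j\in N}\lambda_ja_j$ has a positive coordinate. Among the indices with $\lambda_i>0$, choose $i$ to minimize $\theta=y_i/\lambda_i$. Then $M=(N\setminus\{i\})\cup\{k\}$ is either equal to $N$ (if $k\in N$) or arises from $N$ by a positive exchange. For every $t\ge0$,
$$q+ta_k=\sum_{j\in N\setminus\{i\}}(y_j-\theta\lambda_j)a_j+(\theta+t)a_k ,$$
and therefore
$$q+ta_k\in K(M),\qquad w_M(q+ta_k)=w_N(q)-\theta\,w_N(a_k),\qquad \theta\ge0. \tag{1}$$

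Since the cones $K(N)$ are closed and finite in number, there is a $\delta>0$ such that, for every frame $N$,
$$q\in K(N)\ \text{ and }\ \|q-p\|<\delta\quad\text{imply}\quad p\in K(N). \tag{2}$$

Now let $u=\sum_{k\in T}t_ka_k$, with all $t_k\ge0$ and $\sum_k t_k\|a_k\|<\delta$. Start from a pair $(N,q)$ with $N\in C$ and $q=p$. To *insert* $k$ means to replace $(N,q)$ by $(M,q+t_ka_k)$ as in (1). As long as no index is inserted twice, $\|q-p\|<\delta$, so by (2) the current frame stays in $C$. We use two choices of $u$, each with $\varepsilon>0$ sufficiently small.

(a) Take $u=\varepsilon p$, which is allowed because $p\in K(T)$. Start from a node attaining $\mu=\min_{N\in C}w_N(p)$. While some index $k\in T$ that has not yet been inserted satisfies $w_N(a_k)>0$, insert it. This is possible because such an $a_k$ has a positive coordinate, and by (1) it does not increase $w_N(q)$. At the end, $p+u-q$ is the sum of the unused terms $t_ka_k$, and $w_N$ is nonpositive on each of them. The final pair $(N,q)$ thus satisfies
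$$(1+\varepsilon)\mu\ \le\ (1+\varepsilon)w_N(p)\ =\ w_N(p+u)\ \le\ w_N(q)\ \le\ \mu. \tag{3}$$
Since $\mu\ge0$, it follows that $\mu=0$. So the representation of $p$ on the starting node uses only indices of $T$, and it is the unique representation of $p$ on $T$.

(b) Take $u=\varepsilon\sum_{k\in T}a_k$ and put $p'=p+u$. Since the family is pointed, we can insert all indices of $T$ in turn. This gives a frame in $C$ that is a node of $G(p')$. Also $T$ is a node of $G(p')$, and $G(p')_+$ is a subgraph of $G(p)_+$ by (2). Applying (a) to $p'$, we find a frame in $C$ on which $p'$ has the same nonzero coordinates as on $T$. All $r$ coordinates of $p'$ on $T$ are positive, so this frame is $T$.

(c) Take $N\in C$ as in (a). Then every frame containing $N\cap T$ is a node. If $i\in N\setminus T$, some $a_k$ with $k\in T$ lies outside the span of the vectors indexed by $N\setminus\{i\}$. Exchanging $i$ for $k$ enlarges $N\cap T$. Repeating this gives a path in $G(p)$ from $C$ to $T$, and $C$ was arbitrary. ■

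Let $P=\{Ax\le b;\ x\ge0\}$, with $A\in R^{m\times n}$, be a constraint collection with nonempty feasible region $pol(P)\subseteq R^n$ and slack variables $x_{n+1},\dots,x_{n+m}$. As in [9], the *Simplex Adjacency graph* $SA(P)$ has the feasible bases as nodes and the pivots between them as edges. An edge has the sign of its pivot entry. A subscript $+$ or $-$ retains all nodes and only the edges of that sign, and a superscript $v$ retains only the bases of the vertex $v$.

For the family of columns of $[A\ I_m]$, the graph $G(b)$ is exactly $SA(P)$, signs included. This yields Theorems 1 and 2 of [9], which we record although Section 3 does not need them.

**Theorem 2** *$SA(P)$ is connected, and each component of $SA(P)_+$ contains a basis of each vertex of $pol(P)$. If $SA(P)_+$ is disconnected, then $pol(P)$ is unbounded, every vertex $v$ is degenerate, and every $SA(P)^v_+$ is disconnected.*

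**Proof.** The first sentence follows from Theorem 1(c) and (a). If $SA(P)_+$ has two components, then each vertex has a basis in both, which gives the last two assertions. Moreover, the columns are then not pointed, by Theorem 1(b). Hence $[A\ I_m]z=0$ has a nonzero solution $z\ge0$. Its first $n$ entries form a nonzero vector $x\ge0$ with $Ax\le0$, so $pol(P)$ is unbounded. ■

As an illustration of the proof of Theorem 1(b), take
$$P=\{2x_1\le1;\ -x_1\le0;\ x_1\ge0\}.$$
The columns are $a_1=(2,-1)^T$, $a_2=b=(1,0)^T$ and $a_3=(0,1)^T$. Since $a_3=-a_1+2a_2$, the edge from $\{1,2\}$ to $T=\{2,3\}$ is negative. Inserting $2$ and $3$ leads from $\{1,2\}$ to $\{1,3\}$, and moves $b$ to $p'=(1+\varepsilon,\varepsilon)^T$. For $p'$, the ratio test with entering index $2$ removes the index $1$. So $T$ is reached along two positive edges.

## 3. Connectivity of Optimal Bases

Let $v$ be an optimal vertex of the model
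$$\max\{c^Tx\mid Ax\le b;\ x\ge0\}.$$
Following [9], we write tableaus in Tucker form, so that the rows express $-c^Tx$ and the negatives of the basic variables in terms of the nonbasic variables. A feasible basis is *optimal* if the coefficients of the nonbasic variables in the row of $-c^Tx$ are nonnegative. The optimal bases of $v$ induce the subgraph $OptSA(P)^v$ of $SA(P)$.

**Theorem 3** *For every optimal vertex $v$, the graph $OptSA(P)^v$ is connected. If $pol(P)$ is fully dimensional, then $OptSA(P)^v_-$ is connected as well.*

**Proof.** Write all $m+n$ constraints, including $x\ge0$, as $a_i^Tx\le\beta_i$, numbered so that $x_i=\beta_i-a_i^Tx$. Let $I$ index the constraints that are binding at $v$. The bases of $v$ correspond, through their sets $N$ of nonbasic indices, to the frames of the family $(a_i)_{i\in I}$ in $R^n$.

For $i\in I$ we have $x_i=a_i^T(v-x)$. Write $c=\sum_{i\in N}y_ia_i$ and, for $k\in I\setminus N$, write $a_k=\sum_{i\in N}\lambda_ia_i$. Taking inner products with $v-x$ gives the tableau rows
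$$-c^Tx=-c^Tv+\sum_{i\in N}y_ix_i,\qquad -x_k=\sum_{i\in N}(-\lambda_i)x_i .$$
So the basis is optimal iff $c\in K(N)$, and the pivot entries are the numbers $-\lambda_i$. In other words,
$$OptSA(P)^v\ \text{ is }\ G(c)\ \text{ with all signs reversed.} \tag{4}$$
Theorem 1(c) gives the first assertion.

If $pol(P)$ has an interior point $x^0$, then $a_i^T(v-x^0)>0$ for every nonzero $a_i$ with $i\in I$. Hence none of these vectors is a nonpositive combination of the vectors of a frame. The family is therefore pointed, and Theorem 1(b) gives the second assertion. ■

The isomorphism results of [9], Theorems 3 and 5 there, were not used above. They also follow from (4).

**Theorem 4** *For every optimal vertex $v$ there is a constraint collection $P'$ and an isomorphism $OptSA(P)^v\cong SA(P')$ that reverses the sign of each edge. The same holds for $SA(P)^v$, for every vertex $v$.*

**Proof.** Choose a frame of the family in (4) as the coordinate system of $R^n$. This changes neither $G(c)$ nor its signs. The family becomes the list of columns of a matrix $[A'\ I_n]$, and $c$ becomes a vector $b'$. If $A'$ has no columns, give it a zero column, which belongs to no frame. Then $G(c)$ is $SA(P')$ for $P'=\{A'y\le b';\ y\ge0\}$. For the second statement take $c=0$. ■

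The second statement has no converse, so Theorem 6 of [9] should be read as an inclusion of classes as far as the graphs $SA(P)^v$ are concerned. Indeed, two nodes $N$ and $T$ at distance two in $G(0)$ have at least two common neighbors, because the exchange in the proof of Theorem 1(c) can start with either element of $N\setminus T$. This is a familiar property of matroid basis graphs; see Maurer[8]. However, the Simplex Adjacency graph of $\{x_1\le2;\ x_2\le2;\ x_1+x_2\le3;\ x\ge0\}$ is a cycle of length five, in which such nodes have only one common neighbor.
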